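# Hearing through the beats: an error law for the locked radio head

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the radio head of Arola-Fernández, Khadraoui and Arenas, attention is the state of an oscillator in $\mathbb C^m$ driven by $N$ tokens with frequency spacing $\varepsilon$. Its closed form drops the beats between tokens, at a cost estimated heuristically as $\mu/m\varepsilon$, where $\mu$ is the bandwidth of the receiver. We prove an error law for the noiseless dynamics above threshold, assuming that the driving power within any one bandwidth is $O(\mu^2)$. Let $L=1+\ln(1+N\varepsilon/\mu)$. For fixed gains, uniformly random contents and $m\gg L^2\ln^3(NL)$, the receiver locks with high probability, from every start but one. On this event the expected largest relative error of the time-averaged amplitudes is $O[L\min(1,\mu/\varepsilon)/m]$, so the tokens need not be resolved in frequency. The law follows from a deterministic bound for any contents with weak beats. An explicit family of long contexts attains it in wide heads, logarithm included. Below threshold, for a fixed context with the dial off the frequency grid, silence survives small overlaps at all but finitely many couplings. At the exceptions an arbitrarily small overlap can lock the receiver.

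---

Two strings tuned slightly apart produce a throb that neither makes alone. A receiver that listens to many stations hears one such beat for every pair. Arola-Fernández, Khadraoui and Arenas (AKA) built an attention layer from a receiver of this kind [1]. They averaged the beats away, closed the problem by Kuramoto's self-consistency [2], and obtained Lorentzian weights and a locking threshold. Their state is exact for orthogonal contents. For other contents its error is estimated and not proved, the estimate grows with the number of tokens in the band, and the stability of the locked state of many tokens rests on simulations. These simulations also show slow heads following the closed form more closely than the averaging argument can explain.

Related oscillators are better understood. In a static field, Pasqualetti and Guo proved convergence from every start but one [3]. In a moving field, Lohe's equation [4] evolves by Möbius transformations [5–7], and its linear form is the hyperbolic development used by Hambly and Lyons [8]. On the circle, locking to a periodic drive is known to mean a hyperbolic monodromy [9]. This structure says which behaviours are possible. It does not say which one a context selects, or how far its weights lie from the Lorentzian.

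Here we keep the beats and bound their effect. When they are weak and the power per band is bounded, the locked state attracts all starts but one, and the error of the closed form is quadratic in the beats. For random contents the error stops growing once the band holds more than one token. We also compute the first correction, which contains a logarithm of the context length, and find resonances that lock the receiver below threshold.

*Model.*—We use the noiseless receiver of Ref. [1], in the frame of its dial. Write $\langle a|b\rangle=a^\dagger b$ and $\langle a,b\rangle=\mathrm{Re}\langle a|b\rangle$. Token $j=1,\dots,N$ has a unit content $v_j\in\mathbb C^m$, a coupling $g_j=KG_j\ge0$ and a detuning $\Delta_j=\alpha-\varepsilon(N-j)$, with $\varepsilon>0$. The overlaps are $\Gamma_{jl}=\langle v_j|v_l\rangle$. With $x_j=v_je^{i\Delta_jt}$, the unit vector $z$ obeys

$$\dot z=f-Kr\,z,\qquad f=\sum_jg_jx_j,\qquad Kr=\langle f,z\rangle. \tag{1}$$

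As in Eq. (8) of Ref. [1], the amplitude of token $j$ follows

$$\dot A_j=g_j-(Kr+i\Delta_j)A_j. \tag{2}$$

Above $K_c=(\sum_jG_j^2/\Delta_j^2)^{-1/2}$, the closed form replaces $Kr$ by the constant $\mu>0$ and $A_j$ by $w_j$, where

$$w_j=\frac{g_j}{\mu+i\Delta_j},\qquad \chi(\mu)=1,\qquad \chi(p)=\sum_j\frac{g_j^2}{p^2+\Delta_j^2}. \tag{3}$$

The weights $a_j=|w_j|^2$ sum to one.

The beats have period $P=2\pi/\varepsilon$. A bar denotes the average over a period, and a superscript star the complex conjugate. We say that the receiver *locks at the rate* $\nu>0$ if it has a solution $z_0$ with $z_0(t+P)=e^{i\alpha P}z_0(t)$ and $K\bar r=\nu$, and every solution but one satisfies $|z-z_0|=O(e^{-\nu t})$. The amplitudes then converge to periodic functions, still written $A_j$. The error of the closed form is

$$\mathcal E=\Big|\frac\nu\mu-1\Big|+\max_{j:\,g_j>0}\Big|\frac{\bar A_j}{w_j}-1\Big|.$$

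We describe the context by its band load $\Theta$ and its span $\Omega$,

$$\Theta=\max_{\omega\in\mathbb R}\sum_{|\Delta_j-\omega|\le\mu}\frac{g_j^2}{\mu^2},\qquad \Omega=1+\frac{N\varepsilon}{\mu},\qquad L=1+\ln\Omega.$$

The positive constants $c,C$ may change from line to line, and **depend only on an upper bound for $\Theta$**. Such a bound allows arbitrarily long contexts and arbitrarily many tokens per band. It excludes the approach to a positive threshold, where $\mu\to0$. Above threshold we choose the unit of time so that $\mu=1$, and restore $\mu$ when comparing with Ref. [1].

*Solution.*—The correlation of the field is $\langle f(t),f(s)\rangle=R(t-s)+B(t,s)$, where

$$R(s)=\sum_jg_j^2\cos\Delta_js,\qquad B(t,s)=\mathrm{Re}\sum_{j\ne l}g_jg_l\Gamma_{jl}\,e^{-i\Delta_jt+i\Delta_ls}.$$

The closed form discards $B$. In a long context $B$ is large but oscillates fast, so we measure it through windows. For intervals $I,J$ of length at most one, let

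$$B_{IJ}(t)=\int_I\!\int_JB(t-u,t-s)\,ds\,du,\qquad \ell(h)=\min(\sqrt h,\sqrt\Omega\,h).$$

The peak and root-mean-square levels of the beats are

$$\eta_\infty=\sup_{I,J}\frac{\max_t|B_{IJ}(t)|}{\ell(|I|)\ell(|J|)},\qquad \eta_2=\sup_{I,J}\frac{\big(\overline{B_{IJ}^2}\big)^{1/2}}{\ell(|I|)\ell(|J|)}. \tag{4}$$

Both vanish for orthogonal contents.

**Theorem 1.** *Let $K>K_c$. For any contents with $L\eta_\infty\le c$, the receiver locks at a rate $\nu\ge3/4$, and*

$$\mathcal E\le CL\eta_2^2,\qquad \max_t\Big|z_0-\sum_jw_jx_j\Big|\le CL\eta_\infty. \tag{5}$$

*Moreover, $|\nu-1-\nu_2|\le CL^2\eta_\infty\eta_2^2$, where*

$$\nu_2=\frac1{8\kappa}\sum_{k\ne0}F(k\varepsilon)\,U_kV_k^*,\qquad F(\omega)=\frac{(2+i\omega)^2}{(1+i\omega)[1-\chi(1+i\omega)]}, \tag{6}$$

$$\kappa=\sum_j\frac{a_j}{1+\Delta_j^2},\qquad U_k=\sum_{l-j=k}w_j^*w_l\Gamma_{jl},\qquad V_k=\sum_{l-j=k}w_jw_l^*\Gamma_{jl}.$$

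The resolution condition $\varepsilon>\mu$ of Ref. [1] is absent. The proof never compares the true and averaged flows over a whole period, which is very long in a slow head. It controls the change of $\int Kr\,dt$ over one relaxation time, and uses the fading memory of the receiver to keep the errors from accumulating [Supplemental Material (SM), Sec. S1].

*Wide heads.*—Beats with random signs add in power, and this makes both levels small.

**Theorem 2.** *Fix the gains and detunings, with $K>K_c$. Let the law of the contents be invariant under each separate flip $v_j\to-v_j$, and let $(\mathbb E|\Gamma_{jl}|^q)^{1/q}\le\gamma\sqrt q$ for $j\ne l$ and $q\ge2$. Put $\sigma^2=\gamma^2\min(1,\mu/\varepsilon)$. Then the receiver locks on an event $\mathcal G$ with*

$$\mathbb P(\mathcal G)\ge1-CN^2L^2e^{-c(L\sigma)^{-2/3}},\qquad \mathbb E[\mathcal E\,1_{\mathcal G}]\le CL\sigma^2. \tag{7}$$

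Independent uniform contents have $\gamma=m^{-1/2}$, which gives

$$\mathbb E[\mathcal E\,1_{\mathcal G}]\le\frac{CL}{m}\,\min\Big(1,\frac\mu\varepsilon\Big). \tag{8}$$

In a slow head, $\varepsilon\le\mu$, the estimate of AKA asks for a width larger than the number $\mu/\varepsilon$ of tokens in the band, which can be of order $N$. By Theorem 2, at bounded band load, a width $m\gg\ln^5N$ suffices.

The theorem also covers gains computed from the contents by the antenna of Ref. [1]. One may take any fixed contents with overlaps at most $\gamma$ and give them independent uniform birth phases, which leave the gains unchanged. Or one may take uniform contents and condition on the moduli $c_j$ of their overlaps with a fixed query. Splitting each content along and across the query then gives $\gamma=\max_{j\ne l}c_jc_l+(m-1)^{-1/2}$.

*Old tokens.*—For resolved heads, Eq. (8) exceeds the estimate of AKA by the factor $L$. This factor cannot be removed.

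**Theorem 3.** *Fix the gains and detunings, with $K>K_c$, and take independent uniform contents. As $m\to\infty$,*

$$\mathbb E\,\nu=1+\frac\Sigma m+O(m^{-3/2}),\qquad \Sigma=\frac1{8\kappa}\sum_{j\ne l}F(\Delta_l-\Delta_j)(w_j^*w_l)^2. \tag{9}$$

*Here $\nu=0$ if the receiver does not lock, and the remainder may depend on the context. The coefficient satisfies*

$$\Big|\Sigma-\frac1{2\kappa}\Big(\sum_j\frac{a_j\Delta_j}{1+\Delta_j^2}\Big)\Big(\sum_la_l\Delta_l\Big)\Big|\le C. \tag{10}$$

*For equal gains, $\alpha=-\mu$ and $N\varepsilon\ge\mu$, one has $\Theta\le15$ and $\Sigma\ge cL\min(1,\mu/\varepsilon)-C$, with absolute constants.*

Thus, at every ratio $\mu/\varepsilon$, Eq. (8) is attained up to a constant by long enough contexts in wide enough heads. The product in Eq. (10), divided by $m$, is the first-order change of $\mu$ under a shift of the dial by $-\sum_la_l\Delta_l/2m$. The weights of old tokens fall as the inverse square of their age, but their pull on the dial falls only as its inverse. This is a many-token form of frequency pulling [11], akin to the area anomaly of rough paths [12].

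*Silence.*—Below threshold the orthogonal receiver has no damping, so a beat can excite it resonantly. Call an integer $k\ge1$ a *resonance* if $\chi(ik\varepsilon)=1$.

**Theorem 4.** *Fix the gains and detunings, with $K<K_c$ and $\alpha\notin\varepsilon\mathbb Z$.*

*(a) If there is no resonance and $\delta=\max_{j\ne l}|\Gamma_{jl}|$ is small enough, then $\int_0^tr$ is bounded on every orbit. If also $m>N$, some orbit has periodic amplitudes with $\bar A_j=g_j/i\Delta_j+O(\delta^2)$.*

*(b) Suppose there is exactly one resonance $k$. Let $\Gamma=1+\delta\Gamma'$, with $\Gamma'$ fixed, Hermitian and zero on the diagonal. If $S=\sum_{l-j=k}g_jg_l\Gamma'_{jl}/(\Delta_j\Delta_l)\ne0$, then for all small $\delta>0$ the receiver locks, at the rate*

$$\nu=\frac{k\varepsilon|S|}{\sqrt{2d_0d_k}}\,\delta+O(\delta^2),\qquad d_0=1-\frac{K^2}{K_c^2},\qquad d_k=\sum_j\frac{2k^2\varepsilon^2g_j^2}{(\Delta_j^2-k^2\varepsilon^2)^2}. \tag{11}$$

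*The smallness conditions and remainders may depend on the context and on $\Gamma'$.*

A resonance needs $k\varepsilon<\max_j|\Delta_j|$, and each $k$ fixes at most one value of $K$. So only finitely many couplings are exceptional, but they do occur. Take two tokens with detunings $3\varepsilon/2$ and $5\varepsilon/2$, and $g_1^2=g_2^2=105\varepsilon^2/104$. Then $k=1$ is the only resonance, and $K^2/K_c^2=119/195$. At $K\simeq0.78K_c$, every small nonzero overlap locks this receiver, at the rate $\nu\simeq0.26\,\varepsilon|\Gamma_{12}|$.

*Discussion.*—At bounded band load, a wide receiver with incoherent contents can follow far more tokens than it can resolve in frequency, and far more than it has dimensions. The price of a long context is logarithmic. We have not optimized the constants, and we do not treat phase noise or give bounds that are uniform up to $K_c$. Trained contents are correlated and need not have weak beats. Whether they do can be decided from Eq. (4), without integrating the dynamics.

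---

# Supplemental Material

Section S1 proves Theorem 1, Sec. S2 proves Theorems 2 and 3, and Sec. S3 proves Theorem 4.

## S1. The locked receiver

### A. Linear form and stability

We start from the known linearization [6–8]. For a solution of Eq. (1), set $\lambda=\exp\int_0^tKr$ and $y=\lambda z$. Then

$$\dot\lambda=\langle f,y\rangle,\qquad \dot y=\lambda f. \tag{S1}$$

This real linear system preserves the Lorentz form $\lambda\lambda'-\langle y,y'\rangle$. The orbits of the receiver correspond to its null solutions with $\lambda>0$, up to scale. Since $f(t+P)=e^{i\alpha P}f(t)$, its long-time behaviour is governed by the powers of the Lorentz transformation

$$\mathcal M:(\lambda(0),y(0))\mapsto(\lambda(P),e^{-i\alpha P}y(P)).$$

Write its spectral radius as $e^{\nu P}$, with $\nu\ge0$. The next lemma is the classical classification of such maps, and holds at any coupling.

**Lemma S1.** *If $\nu=0$, the long-time mean of $r$ vanishes on every orbit. If $\nu>0$, the receiver locks at the rate $\nu$, and $e^{\nu P}$ is the only eigenvalue outside the unit circle. In that case every solution of Eq. (S1) is a multiple of the locked solution $(\lambda_0,y_0)$ plus a term bounded for $t\ge0$.*

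*Proof.* The matrices $\mathcal M^{-1}$ and $\mathcal M^\top$ are similar, so the spectrum is invariant under inversion. If $\nu=0$, the powers $\mathcal M^{\pm n}$ grow at most polynomially, and $|\ln\lambda|=O(\ln t)$ on every orbit.

Let $\nu>0$. An eigenvector with eigenvalue off the unit circle is Lorentz-orthogonal to itself and to its conjugate. Its real and imaginary parts are therefore null and mutually orthogonal, hence parallel. So it can be taken real and null, and its eigenvalue is positive because null solutions keep the sign of $\lambda$.

This gives null eigenvectors $\xi_\pm$ with eigenvalues $e^{\pm\nu P}$. Their orthogonal complement is invariant and the form is definite on it, so $\mathcal M$ acts there as a Euclidean isometry. This proves the decomposition, with $(\lambda_0,y_0)$ the solution through $\xi_+$. A null vector has no component along $\xi_+$ only if it is orthogonal to $\xi_-$, and hence parallel to it. Every other orbit satisfies $y/\lambda-y_0/\lambda_0=O(e^{-\nu t})$. ∎

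Equation (2) reads $\frac d{dt}(\lambda e^{i\Delta_jt}A_j)=g_j\lambda e^{i\Delta_jt}$. When $\nu>0$, the limiting amplitudes and the locked state are therefore

$$A_j(t)=g_j\int_0^\infty e^{-i\Delta_js}\frac{\lambda_0(t-s)}{\lambda_0(t)}\,ds,\qquad z_0(t)=\int_0^\infty f(t-s)\frac{\lambda_0(t-s)}{\lambda_0(t)}\,ds. \tag{S2}$$

Eliminating $y_0$ shows that $\lambda_0$ solves

$$\dot\lambda=R*\lambda+b,\qquad b(t)=\int_{-\infty}^tB(t,s)\lambda(s)\,ds, \tag{S3}$$

where $(R*\lambda)(t)=\int_0^\infty R(s)\lambda(t-s)\,ds$.

### B. Response without beats

From here to the end of Sec. S2, $K>K_c$ and $\mu=1$. The sum of $g_j^2$ is at most $2\Theta$ on each shell $n\le|\Delta_j|<n+1$, and at most $\Theta\Omega$ over all tokens. With $\pi_j(h)=g_j^2\min(h^2,4/\Delta_j^2)$, it follows that

$$\sum_ja_j\ln(2+|\Delta_j|)\le C,\qquad \sum_j\pi_j(h)\le C\ell(h)^2\quad(0<h\le1). \tag{S4}$$

In particular, at least half of the weight lies in $|\Delta_j|\le C$, and $c\le\kappa\le1$. We also use that $g_j^2|\int_Ie^{i\Delta_ju}du|^2\le\pi_j(|I|)$, and that $h\le\ell(h)\le1$ for $h\le1$.

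**Lemma S2.** *Let $H(p)=(p-1)/\{p[1-\chi(p)]\}$. For $1/4\le\mathrm{Re}\,p\le1$ and $\omega=\mathrm{Im}\,p$,*

$$|H(p)-1|\le C\,\frac{\ln(2+|\omega|)}{1+|\omega|}. \tag{S5}$$

*Also $H(1)=1/2\kappa$, and $H$ is the Laplace transform of a real measure $\tau$ on $[0,\infty)$ with $\int e^{-u/2}|\tau|(du)\le C$.*

*Proof.* Since $\chi(1)=1$, we have $1-\chi(p)=(p^2-1)\sum_ja_j/(p^2+\Delta_j^2)$. Hence

$$H(p)=\frac1{(p+1)\zeta(p)},\qquad \zeta(p)=\frac12\sum_ja_j\Big(\frac1{p+i\Delta_j}+\frac1{p-i\Delta_j}\Big).$$

Here $\zeta(1)=\kappa$, and each fraction has positive real part when $\mathrm{Re}\,p>0$. So $H$ is rational, tends to one at infinity and has no pole in that half-plane. Thus $\tau$ is a unit mass at zero plus a density $T$ of at most polynomial growth.

In the strip, summing over shells gives

$$|\chi(p)|\le C\sum_{n\ge0}\frac1{(1+n+|\omega|)(1+|n-|\omega||)}\le C\,\frac{\ln(2+|\omega|)}{1+|\omega|}.$$

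This proves Eq. (S5) for $|\omega|\ge\omega_0$, with $\omega_0$ depending only on the bound for $\Theta$. For $|\omega|\le\omega_0$, the tokens with $|\Delta_j|\le C$ give $\mathrm{Re}\,\zeta\ge c$, so $|H|\le C$. Plancherel's theorem on $\mathrm{Re}\,p=1/4$ now yields $\int e^{-u/2}T^2du\le C$, and Cauchy–Schwarz yields $\int e^{-u/2}|T|\,du\le C$. ∎

The transform of $R$ is $p\chi(p)$, and $H(p)[p-p\chi(p)]=p-1$. Consequently, for any forcing $b$,

$$\dot\lambda=R*\lambda+b\quad\Longrightarrow\quad\dot\lambda-\lambda=\tau*b, \tag{S6}$$

provided that $\lambda$ and $\dot\lambda$ are $O(e^{3t/4})$ as $t\to-\infty$. This decay makes all the convolutions converge absolutely.

### C. Integration against the beats

To treat fixed and random contents together, let $\mathbb Q$ be a measure of mass at most one on the contents. For periodic quantities write $\|\cdot\|_q=(\int\overline{|\cdot|^q}\,d\mathbb Q)^{1/q}$, and let $\|\cdot\|_\infty$ be the essential supremum. These norms are invariant under time shifts. Put

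$$\eta_q=\sup_{I,J}\frac{\|B_{IJ}\|_q}{\ell(|I|)\ell(|J|)},$$

which is Eq. (4) when $\mathbb Q$ is a point mass.

For a family $\phi_t(s)$, continuous in $s\ge0$, let $\{\phi\}_q$ be the least number such that

$$\|\phi(s)\|_q\le\{\phi\}_q\,e^{-s/2},\qquad\|\phi(s+h)-\phi(s)\|_q\le\{\phi\}_q\,e^{-s/2}\ell(h)$$

for $s\ge0$ and $0<h\le1$. Below, $1/q=1/q_1+1/q_2$. The next lemma is Young's argument [10] at its critical exponent.

**Lemma S3.** *Let $\beta_t(s)$ be bounded, scalar or vector valued, and zero for $s<u$, where $u\ge0$. If $\|\int_J\beta\,ds\|_{q_1}\le\beta_0\ell(|J|)$ whenever $|J|\le1$, then*

$$\Big\|\int_0^\infty\phi\beta\,ds\Big\|_q\le CL\beta_0e^{-u/2}\{\phi\}_{q_2}.$$

*For $\phi=e^{-s}$ the bound is $C\beta_0e^{-u/2}$. The same statements hold with $s$ restricted to $[0,1]$, and at a fixed $t$ with absolute values in place of norms.*

*Proof.* Divide $[n,n+1]$ into $2^k$ equal intervals $J$, and let $S_k=\sum_J\phi(\min J)\int_J\beta$. These sums converge to the integral over $[n,n+1]$. The difference $S_k-S_{k-1}$ has $2^{k-1}$ terms. Each is an increment of $\phi$ over a length $2^{-k}$, times an integral of $\beta$ over the same length. With $S_{-1}=0$, Hölder's inequality gives

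$$\|S_k-S_{k-1}\|_q\le2^k\ell(2^{-k})^2\,\beta_0e^{-n/2}\{\phi\}_{q_2}.$$

Now $\sum_k2^k\ell(2^{-k})^2=\sum_k\min(1,\Omega2^{-k})\le3L$, and only $n>u-1$ contributes. For $\phi=e^{-s}$ the increments are at most $2^{-k}e^{-n}$, and the sum over $k$ becomes $\sum_k\ell(2^{-k})\le4$. ∎

For $0<h\le1$ define

$$Y_h[\phi](t)=\int\tau(du)\int_0^hdv\,e^v\int_{u+v}^\infty B(t-u-v,t-s)\,\phi_t(s)\,ds.$$

**Lemma S4.** *We have*

$$\|Y_h[\phi]\|_q\le CL\eta_{q_1}\{\phi\}_{q_2}\,\ell(h),\qquad\|Y_h[e^{-s}]\|_q\le C\eta_q\,\ell(h).$$

*At a fixed $t$ the same bounds hold with $\eta_\infty$, also when the integrand is restricted to $t-u-v>0$.*

*Proof.* Fix $u$ and write $e^v1_{[0,h]}(v)=1_{[0,h]}(v)+\int_0^he^{v'}1_{[v',h]}(v)\,dv'$. The two inner integrals become a superposition, of total mass at most $e$, of integrals $\int\phi\beta\,ds$ with

$$\beta_t(s)=\int_I1_{u'\le s}\,B(t-u',t-s)\,du',\qquad I\subset[u,u+h].$$

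The optional restriction only shortens the interval $I$. Given $J$, let $J_1=J\cap I$, let $J_2$ be the part of $J$ to the right of $I$, and let $I_1$ be the part of $I$ to the left of $J$. Since $B$ is symmetric,

$$\int_J\beta\,ds=B_{I_1J_1}+\tfrac12B_{J_1J_1}+B_{IJ_2}.$$

Lemma S3 applies with $\beta_0=\frac52\eta_{q_1}\ell(h)$. Its factor $e^{-u/2}$ is integrable against $|\tau|$ by Lemma S2. ∎

### D. Self-consistency

For positive $\lambda$, write

$$\lambda=e^{t+X},\qquad D_sX(t)=X(t)-X(t-s),\qquad\frac{\lambda(t-s)}{\lambda(t)}=e^{-s}+\psi_t(s),$$

so that $\psi_t(s)=e^{-s}(e^{-D_sX(t)}-1)$. Insert Eq. (S6), with $b$ from Eq. (S3), into the identity

$$\lambda(t)-e^h\lambda(t-h)=\int_0^he^v(\dot\lambda-\lambda)(t-v)\,dv.$$

Dividing by $\lambda(t)$ gives an exact self-consistency condition,

$$1-e^{-D_hX}=Y_h[e^{-s}]+Y_h[\psi]. \tag{S7}$$

Let $[X]_q=\sup_{0<h\le1}\|D_hX\|_q/\ell(h)$, and suppose that $[X]_\infty\le1/4$. Then $\|D_sX\|_q\le(1+s)[X]_q$ and $e^{|D_sX|}\le e^{(1+s)/4}$. Since also $D_{s+h}X(t)-D_sX(t)=D_hX(t-s)$, we get $\{\psi\}_q\le C[X]_q$.

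For $|x|\le1/4$ we have $|x|\le2|1-e^{-x}|$. Equation (S7) and Lemma S4 therefore give $[X]_q\le C\eta_q+CL\eta_\infty[X]_q$. When $L\eta_\infty\le c$ the last term can be absorbed:

$$[X]_\infty\le\tfrac14\quad\Longrightarrow\quad[X]_q\le C\eta_q\le\tfrac18\qquad(q=2,\infty). \tag{S8}$$

It remains to show that a locked solution exists and satisfies the premise. Fix the contents, a time $t_1>0$ and $\theta\in[0,1]$. Let $\lambda=e^t$ for $t\le0$, and continue it by

$$\dot\lambda=R*\lambda+\theta\,1_{t>0}\,b.$$

This equation also holds for $t<0$, because $\chi(1)=1$. It is a linear Volterra equation, whose solution depends continuously on $\theta$ in $C^1[0,t_1]$.

Consider the set of $\theta$ for which $\lambda>0$ and $[X]_\infty\le1/4$ on $(-\infty,t_1]$. It contains $0$, where $X=0$. It is closed, since its members satisfy $\lambda\ge e^{(3t-1)/4}$ on $[0,t_1]$. On this set the derivation of Eq. (S8) for $q=\infty$ applies at each $t\le t_1$, by the last statement of Lemma S4, and gives $[X]_\infty\le1/8$. As $h\le\ell(h)$, the quantity $[X]_\infty$ is continuous in $\theta$ while $\lambda>0$. So the set is also open, and contains $\theta=1$.

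Since $t_1$ is arbitrary, at $\theta=1$ the pair $(\lambda,\int_{-\infty}^tf\lambda)$ solves Eq. (S1) for $t>0$ and grows at least as $e^{(3t-1)/4}$. Hence $\nu\ge3/4$. By Lemma S1 the receiver locks, and $\lambda$ is a positive multiple of $\lambda_0$ plus a bounded term. The increments $D_hX(t+nP)$ thus converge to those of $\ln\lambda_0-t$, which inherit the bound.

From now on $X=\ln\lambda_0-t$. Its increments are periodic, and Eqs. (S7) and (S8) hold for it, for any $\mathbb Q$ with $L\eta_\infty\le c$.

### E. Error of the weights

Put $\varrho(x)=e^{-x}-1+x$. Equation (S7) becomes

$$D_hX=Y_h[e^{-s}]+\varrho(D_hX)+Y_h[\psi]. \tag{S9}$$

The detunings are distinct, so $B(t-u,t-s)$ has zero mean in $t$, and so has $Y_h[e^{-s}]$. Moreover $\overline{D_1X}=\nu-1$. Averaging Eq. (S9) and using Lemma S4 with $q_1=q_2=2$,

$$\int|\nu-1|\,d\mathbb Q\le C[X]_2^2+CL\eta_2\{\psi\}_2\le CL\eta_2^2.$$

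Let $\Phi(s)=\overline{e^{-D_sX}}$. Equation (S2) and an integration by parts give

$$\bar A_j=g_j\int_0^\infty e^{-(1+i\Delta_j)s}\Phi(s)\,ds=w_j\Big[1+\int_0^\infty e^{-(1+i\Delta_j)s}\Phi'(s)\,ds\Big].$$

Since the time average is invariant under shifts,

$$\Phi'(s)=-(\nu-1)-\overline{\int_0^1\big(e^{-D_sX(t-v)}-1\big)\,\dot X(t-s-v)\,dv}.$$

Apply Lemma S3 on $v\in[0,1]$. The first factor has $\{\cdot\}_2\le C(1+s)e^{s/4}[X]_2$, because an increment of $D_sX$ over a time $h$ is the difference of two values of $D_hX$. The second factor has $\beta_0=[X]_2$. Therefore $\int|\Phi'(s)|\,d\mathbb Q\le CL\eta_2^2(1+s)e^{s/4}$. The relative error of every amplitude is at most $\int e^{-s}|\Phi'|\,ds$, so

$$\int\mathcal E\,d\mathbb Q\le CL\eta_2^2. \tag{S10}$$

For the state, Eq. (S2) gives $z_0-\sum_jw_jx_j=\int_0^\infty f(t-s)\psi_t(s)\,ds$. By Eq. (S4),

$$\Big|\int_Jf(t-s)\,ds\Big|^2\le\sum_j\pi_j(|J|)+|B_{JJ}(t)|\le C\ell(|J|)^2.$$

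Lemma S3 bounds the difference by $CL\{\psi\}_\infty\le CL\eta_\infty$. Taking $\mathbb Q$ to be a point mass proves Eq. (5).

### F. The first correction

Keep the contents fixed, and let $e_\pm(t)=\int_0^\infty B(t,t\mp s)e^{-s}ds$. These functions have zero mean, so there is a periodic $X_1$ with

$$\dot X_1(t)=\int e^{-u}e_+(t-u)\,\tau(du).$$

The definition of $Y_h$ gives $Y_h[e^{-s}]=D_hX_1$. Hence $[X_1]_2\le C\eta_2$ and, by Eq. (S9), $[X-X_1]_2\le CL\eta_\infty\eta_2$. Write

$$\psi=-e^{-s}D_sX_1+\psi_2,\qquad\psi_2=e^{-s}\big[\varrho(D_sX)-D_s(X-X_1)\big].$$

Since $|\varrho'(x)|\le|x|e^{|x|}$, the estimates of Sec. S1 D give $\{\psi_2\}_2\le CL\eta_\infty\eta_2$. Average Eq. (S9) at $h=1$, with $\varrho(x)=x^2/2+O(|x|^3)$. Up to an error $CL^2\eta_\infty\eta_2^2$, the difference $\nu-1$ equals

$$\tfrac12\overline{(D_1X_1)^2}-\overline{X_1\,D_1X_1}+\overline{Y_1[e^{-s}X_1(t-s)]}.$$

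The first two terms cancel by shift invariance. Shifting the time in the third turns it into $H(1)\overline{X_1e_-}$.

To evaluate this, use $g_j=w_j(1+i\Delta_j)=w_j^*(1-i\Delta_j)$. The Fourier coefficients of $e_+$ and $e_-$ at $\omega=k\varepsilon\ne0$ are then $(1+i\omega/2)U_k$ and $(1-i\omega/2)V_k$. That of $X_1$ is $H(1+i\omega)(1+i\omega/2)U_k/i\omega$. Since

$$F(\omega)=\frac{(2+i\omega)^2}{i\omega}\,H(1+i\omega), \tag{S11}$$

Parseval's identity gives $H(1)\overline{X_1e_-}=\nu_2$. This completes the proof of Theorem 1. ∎

## S2. Random contexts

### A. Size of the beats

We first show that, for $h,h'\le1$,

$$\sum_{j\ne l}\pi_j(h)\pi_l(h')\le C\min(1,1/\varepsilon)\,\ell(h)^2\ell(h')^2. \tag{S12}$$

For $\varepsilon\le1$ this follows from Eq. (S4). For $\varepsilon>1$, remove a token $j_0$ of smallest $|\Delta_j|$. The $n$th remaining token on either side of zero has $|\Delta_j|\ge n\varepsilon/2$, and every $g_j^2\le\Theta$. Thus

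$$\sum_{j\ne j_0}\pi_j(h)\le C\min(Nh^2,h/\varepsilon)\le C\ell(h)^2/\varepsilon.$$

Every pair $j\ne l$ has a member other than $j_0$, which proves Eq. (S12).

Bonami's inequality [13] states that a real polynomial of degree two in independent uniform signs has $L^q$ norm at most $q-1$ times its $L^2$ norm, for $q\ge2$. Let $Z=\sum_{j\ne l}c_{jl}\Gamma_{jl}$, with deterministic coefficients. Multiplying the contents by independent signs does not change its law. Apply the inequality to its real and imaginary parts at fixed contents, and then Minkowski's inequality in $L^{q/2}$:

$$(\mathbb E|Z|^q)^{1/q}\le3q^{3/2}\gamma\Big(\sum_{j\ne l}|c_{jl}|^2\Big)^{1/2}. \tag{S13}$$

Now $B_{IJ}(t)$ is the real part of such a sum, with $|c_{jl}|^2\le\pi_j(|I|)\pi_l(|J|)$. By Eq. (S12), this sum has $L^q$ norm at most $Cq^{3/2}\sigma\ell(|I|)\ell(|J|)$.

Let $\mathcal G$ be the event $L\eta_\infty\le c$ of Theorem 1, and let $\mathbb Q$ be the law of the contents restricted to $\mathcal G$. The case $q=2$ gives $\eta_2\le C\sigma$ for this measure. Equation (S10) is then the error bound in Eq. (7).

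To bound the probability of $\mathcal G$, we reduce the supremum to finitely many windows. Take the measures $1_{[0,2^{-k}]}\,du/\ell(2^{-k})$ with $1/\Omega\le2^{-k}\le1$, and the point mass $\Omega^{-1/2}$ at zero. There are at most $2L$ of them. The point mass is the limit of $1_{[0,h]}\,du/\ell(h)$ as $h\to0$, so it obeys the same moment bound.

By binary expansion, an interval of length $h\le1$ splits into pieces of distinct lengths $2^{-k}\ge1/\Omega$ and a rest of length at most $\min(h,2/\Omega)$. Its indicator is thus a superposition of translated windows, of total mass at most $C\ell(h)$. Consequently

$$\eta_\infty\le C\max_{\text{pairs of windows}}\ \sup_{t,s}|Z(t,s)|,$$

where $Z(t,s)$ is the complex sum above for the two windows translated by $t$ and $s$.

Up to a factor of modulus one, $Z$ is a trigonometric polynomial in $(\varepsilon t,\varepsilon s)$ with $N$ consecutive frequencies in each variable. We use Nikolskii's power argument. For even $q$, the polynomial $Z^{q/2}$ has at most $(Nq)^2$ frequencies. By Cauchy–Schwarz and Parseval, $\sup|Z|^q$ is at most $(Nq)^2$ times the mean of $|Z|^q$ over both periods. Equation (S13) and Markov's inequality give

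$$1-\mathbb P(\mathcal G)\le N^2L^2\,(Cq^{3/2}L\sigma)^q.$$

Choose the largest even $q\ge2$ for which the bracket is at most $1/e$. If there is none, the probability bound in Eq. (7) is trivial for large $C$. This proves Theorem 2. ∎

For independent uniform contents, $\mathbb E|\Gamma_{jl}|^{2k}=k!\,(m-1)!/(m+k-1)!\le(k/m)^k$. Taking $k=\lceil q/2\rceil$ gives $\gamma=m^{-1/2}$, as used in Eq. (8).

### B. The logarithm

Fix the context and take independent uniform contents. Up to a constant that depends on the context, $\eta_\infty$ is at most $\max_{j\ne l}|\Gamma_{jl}|$. Hence $\mathbb E\eta_\infty^3$ and $1-\mathbb P(\mathcal G)$ are $O(m^{-3/2})$. Both $\nu\le\sum_jg_j$ and $|\nu_2|$ are bounded independently of $m$, so Theorem 1 gives $\mathbb E\nu=1+\mathbb E\nu_2+O(m^{-3/2})$. For off-diagonal entries, $\mathbb E\,\Gamma_{jl}\Gamma_{j'l'}^*$ equals $1/m$ if $(j,l)=(j',l')$ and vanishes otherwise. This proves Eq. (9). The same estimates show that $\mathbb E[\mathcal E1_{\mathcal G}]\ge|\Sigma|/m-O(m^{-3/2})$.

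Lemma S2 implies $|H'(1+i\omega)|\le C$. Together with Eqs. (S5) and (S11), this gives

$$\Big|F(\omega)-i\omega-\frac{4H(1)}{i\omega}\Big|\le C\ln(2+|\omega|).$$

By Eq. (S4), the right side contributes at most $C$ to $\Sigma$. So does the term $4H(1)/i\omega$, since $\Sigma$ is real and $|\mathrm{Im}(w_j^*w_l)^2|\le2a_ja_l|\Delta_l-\Delta_j|$. The term $i\omega$ contributes

$$\frac1{4\kappa}\,\mathrm{Re}\Big[i\sum_j(w_j^*)^2\sum_l\Delta_lw_l^2\Big].$$

Here $|\Delta_lw_l^2+a_l\Delta_l|\le2a_l$ and $\mathrm{Im}(w_j^*)^2=2a_j\Delta_j/(1+\Delta_j^2)$. Equation (10) follows.

Finally, take the detunings $-1-n\varepsilon$ for $0\le n<N$, with $N\varepsilon\ge1$, and equal couplings $g$. The condition $\mu=1$ reads $g^{-2}=\sum_n[1+(1+n\varepsilon)^2]^{-1}$. The first $\lceil1/\varepsilon\rceil$ terms are at least $1/5$, and the whole sum is at most $1/2+1/\varepsilon$. Hence

$$\tfrac12\min(1,\varepsilon)\le g^2\le5\min(1,\varepsilon),\qquad\Theta\le g^2(1+2/\varepsilon)\le15.$$

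Both sums in Eq. (10) are negative. The first is at most $-c$, because half of the weight lies in $1\le|\Delta_j|\le C$. For the second,

$$\sum_la_l|\Delta_l|\ge\frac{g^2}2\sum_{n=0}^{N-1}\frac1{1+n\varepsilon}\ge\frac14\min(1,1/\varepsilon)\ln\Omega.$$

As $\kappa\le1$, this proves Theorem 3. ∎

## S3. The silent branch

We follow the standard treatment of parametric resonance [14]. The pair $(\lambda,\sum_jW_jx_j)$ solves Eq. (S1) whenever

$$\dot W_j=g_j\lambda-i\Delta_jW_j,\qquad\dot\lambda=\frac12\sum_{j,l}\Gamma_{jl}\,e^{i(l-j)\varepsilon t}\,(g_jW_l+g_lW_j^*). \tag{S14}$$

This is a $P$-periodic real system of dimension $2N+1$, analytic in $\Gamma$. For $\Gamma$ near the identity, the map $(\lambda,W)\mapsto(\lambda,\sum_jW_jv_j)$ is injective and carries its monodromy to a restriction of $\mathcal M$.

At $\Gamma=1$ the system is autonomous, with characteristic polynomial $d(p)\prod_j(p^2+\Delta_j^2)$, where $d(p)=p[1-\chi(p)]$. No $\Delta_j$ lies in $\varepsilon\mathbb Z$. The multiplier $1$ therefore comes only from $p=0$ and from $p=\pm ik\varepsilon$ with $k$ a resonance. These roots are simple, since $d'(0)=d_0>0$ and $d'(\pm ik\varepsilon)=-d_k<0$.

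*Without resonance.* The multiplier $1$ is simple, with eigenvector $\lambda=1$, $W_j=g_j/i\Delta_j$. Its Lorentz square is $1-\chi(0)=d_0>0$. For small overlaps there is still a real multiplier near $1$ whose eigenvector has positive square, and conservation of the form forces it to equal $1$. The form is definite on the orthogonal complement of this vector, so all positive and negative powers of $\mathcal M$ are bounded. Thus $\ln\lambda=\int_0^tKr$ is bounded on every orbit.

Normalize the periodic solution of Eq. (S14) by $\bar\lambda=1$. Averaging its first equation gives $\bar W_j=g_j/i\Delta_j$ exactly. Both $\lambda-1$ and $W_j-\bar W_j$ are $O(\delta)$ with zero mean, so $\overline{W_j/\lambda}=g_j/i\Delta_j+O(\delta^2)$. If $m>N$, add to $y$ a constant vector orthogonal to all the contents, with the length that makes the solution null. The result is an orbit of the receiver with amplitudes $A_j=W_j/\lambda$. This proves (a).

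*With one resonance.* The multiplier $1$ is now semisimple, of multiplicity three. Complexify the system, treating $W_j^*$ as an independent variable. The three eigenvectors are

$$\lambda=1,\qquad W_j=\frac{g_j}{p_a+i\Delta_j},\qquad W_j^*=\frac{g_j}{p_a-i\Delta_j},\qquad p_a=ia\varepsilon,\quad a\in\{0,\pm k\}.$$

The perturbation enters only the equation for $\lambda$. The $\lambda\lambda$ entry of the unperturbed resolvent is $1/d(p)$, so the unit vector along $\lambda$ has component $1/d'(p_a)$ on eigenvector $a$. By variation of constants, the first-order change of the monodromy, compressed to these three vectors, is $\delta P\,\mathsf J$, where

$$\mathsf J_{ab}=\frac1{2d'(p_a)}\sum_{l-j=a-b}g_jg_l\Gamma'_{jl}\,\frac{i(a+b)\varepsilon}{(p_b+i\Delta_l)(p_b-i\Delta_j)}.$$

The entries with $a=\pm b$ vanish. With $\beta=ik\varepsilon S/2$, the others are

$$\mathsf J_{k,0}=-\frac\beta{d_k},\qquad\mathsf J_{-k,0}=-\frac{\beta^*}{d_k},\qquad\mathsf J_{0,k}=-\frac{\beta^*}{d_0},\qquad\mathsf J_{0,-k}=-\frac\beta{d_0}.$$

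The eigenvalues of $\mathsf J$ are $0$ and $\pm\nu_1$, with $\nu_1^2=2|\beta|^2/(d_0d_k)>0$.

When the compression of an analytic perturbation to a semisimple eigenspace has distinct eigenvalues, these are the first-order shifts, with remainders $O(\delta^2)$ [15]. So $\mathcal M$ has the eigenvalue $1+\delta P\nu_1+O(\delta^2)$, which lies outside the unit circle for small $\delta>0$. By Lemma S1 it equals $e^{\nu P}$, and the receiver locks at the rate of Eq. (11). This proves Theorem 4. ∎
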